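# Nested sensor placement minimizing the smoothing mean square error: The best possible performance guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the guarantees for greedy sensor placement can be improved by any rule that adds sensors in an order independent of the budget. For smoothing in linear systems, Kohara et al. showed that the greedy order attains a fraction of about $1/\kappa$ of the optimal reduction in mean square error (MSE), where $\kappa$ is a condition number. We determine, for large $\kappa$ and up to constant factors, the best fraction that one ordering can guarantee at all budgets. For the MSE of the initial state and disturbances, which is the function they analyze, it is $\kappa^{-3/8}(\ln\ln\kappa)^{1/4}$. For the MSE of the state trajectory it is $\kappa^{-4/5}(\ln\kappa)^{1/5}$. The impossibility results use stable time-invariant systems of large dimension and horizon, and need no complexity assumption. The matching orderings are built from optimal selections and are not claimed to be efficiently computable.

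## I. Introduction

Sensors for a large system are often installed in stages, and a sensor that is in place is rarely moved. The selections for successive budgets are then nested. Forward greedy search, reverse greedy search and ranking by a score all produce selections of this kind.

For submodular objectives, the greedy order is within a constant factor of optimal at every budget [1]. The reduction in MSE is not submodular. Its analysis has therefore relied on the submodularity ratio, the curvature and related quantities [2]–[7]. For smoothing, Kohara, Okano, Hirata and Nakamura [8] bounded the first two in terms of a condition number $\kappa$. Their guarantee tends to one as $\kappa\to1$, but decays like $1/\kappa$ as $\kappa$ grows.

This decay could come from the analysis, from the greedy rule, or from nestedness itself. We determine the loss caused by nestedness. This is a question of incremental maximization in the sense of [9]. Constant ratios are known there for accountable and for subadditive objectives [9], [10], and orderings better than the greedy one are known for submodular objectives [11]. The MSE reduction belongs to none of these classes in general.

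We prove that the best guarantee has order $\kappa^{-3/8}(\ln\ln\kappa)^{1/4}$ for the function analyzed in [8], and order $\kappa^{-4/5}(\ln\kappa)^{1/5}$ for the error of the state trajectory. The worst case is over all dimensions and horizons, and the running time of the rule is unrestricted. The main tool is an inequality showing that if a set of sensors loses most of its value whenever one member is deleted, then some member is useful on its own.

Section II formulates the problem, and Section III derives the inequalities we need. Section IV states and proves the main theorem. Section V compares it with earlier results, and Section VI concludes.

*Notation.* For matrices, $\langle X,Y\rangle=\operatorname{tr}(XY^\top)$, and $\|\cdot\|$ is the Frobenius norm. Asymptotic notation refers to $\kappa\to\infty$, and its implied constants are absolute.

## II. Nested sensor placement problem

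As in [8], consider

$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t=0,\dots,\ell-1. \tag{1}$$

The vectors $x_0,w_t,v_t$ are independent and Gaussian, with covariances $X_0\succ0$, $W\succ0$ and $V=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)\succ0$. Selecting sensor $i\in\mathcal I=\{1,\dots,p\}$ reveals the $i$th output at all $\ell$ times. We exclude the trivial case $C=0$.

Let $z$ stack $x_0,w_0,\dots,w_{\ell-2}$, and put $L=\operatorname{Cov}[z]^{-1}$. The state trajectory is $\Phi z$, where $\Phi$ is block lower triangular with $(t,t')$ block $A^{t-t'}$. With $C_i$ the $i$th row of $C$, define

$$U_{\mathcal S}=\sum_{i\in\mathcal S}\sigma_i^{-2}\Phi^\top(I_\ell\otimes C_i^\top C_i)\Phi .$$

The minimum MSEs of $z$ and of the trajectory are

$$J_z(\mathcal S)=\operatorname{tr}(L+U_{\mathcal S})^{-1},\qquad J_x(\mathcal S)=\operatorname{tr}\big[\Phi(L+U_{\mathcal S})^{-1}\Phi^\top\big]. \tag{2}$$

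The problem in [8] is posed for $J_x$, while its analysis uses the formula for $J_z$. The two differ in general, so we treat both. Let $f_z(\mathcal S)=J_z(\emptyset)-J_z(\mathcal S)$, define $f_x$ likewise, and write $f$ for either. Both functions are nondecreasing. The system has *condition number at most $\kappa$* if

$$\lambda_{\max}(L+U_{\mathcal I})\le\kappa\,\lambda_{\min}(L). \tag{3}$$

**Definition 1.** Let $F(s)=\max_{|\mathcal S|\le s}f(\mathcal S)$. The *ratio* of an ordering of $\mathcal I$ is $\min_{1\le s\le p}f(\mathcal S_s)/F(s)$, where $\mathcal S_s$ is the set of its first $s$ sensors. For $f=f_z$ and $f=f_x$, let $\rho_z(\kappa)$ and $\rho_x(\kappa)$ be the infimum of the ratio of the best ordering over all systems and horizons satisfying (3).

### A. Explicit form of the objective functions

Multiplying all covariances by one constant only rescales $f$, so we may assume $\lambda_{\min}(L)=1$. Put $P=L^{-1}$ and $H_i=\sigma_i^{-1}(I_\ell\otimes C_i)\Phi P^{1/2}$. Let $H_{\mathcal S}$ stack the $H_i$ with $i\in\mathcal S$, and let $M_{\mathcal S}=H_{\mathcal S}^\top H_{\mathcal S}$. Then (3) gives

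$$I+M_{\mathcal S}\preceq\kappa P\preceq\kappa I. \tag{4}$$

Take $T=P^{1/2}$ for $f_z$ and $T=\Phi P^{1/2}$ for $f_x$. Then

$$f(\mathcal S)=\operatorname{tr}\big[TM_{\mathcal S}(I+M_{\mathcal S})^{-1}T^\top\big]=\min_Y\big\{\|Y\|^2+\|(T-Y)H_{\mathcal S}^\top\|^2\big\}, \tag{5}$$

where the second equality follows by completing the square.

Define $\mu(\mathcal S)=\kappa^{-1}\operatorname{tr}M_{\mathcal S}$ for $f_z$, and $\mu(\mathcal S)=\kappa^{-1}\operatorname{tr}(TM_{\mathcal S}T^\top)$ for $f_x$. The function $\mu$ is additive over sensors. By (4) and (5),

$$\mu(\mathcal S)\le f(\mathcal S)\le\kappa\mu(\mathcal S). \tag{6}$$

For $f_z$, the first inequality uses $T^\top T=P\succeq(I+M_{\mathcal S})/\kappa$.

## III. Splitting and deleting sensors

Throughout, let $\Gamma=\sqrt{2\kappa}$ for $f_z$ and $\Gamma=\kappa$ for $f_x$.

Fix a set $\mathcal A$ with $v=f(\mathcal A)>0$. Write $H=H_{\mathcal A}$, and let $K=T(I+M_{\mathcal A})^{-1}H^\top$ be the gain of the optimal estimator. Denote by $K_{\mathcal D}$ its columns belonging to $\mathcal D\subseteq\mathcal A$. Direct multiplication gives

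$$\Sigma:=KHT^\top=(KH)(KH)^\top+KK^\top,\qquad\operatorname{tr}\Sigma=v. \tag{7}$$

Hence the additive function $\theta(\mathcal D)=\|K_{\mathcal D}\|^2/v$ satisfies $\theta(\mathcal A)\le1$. For $f_z$ we also have $KK^\top\preceq\Sigma\preceq I$. We abbreviate $K_{\mathcal D_r}$ and $H_{\mathcal D_r}$ to $K_r$ and $H_r$.

**Lemma 1.** If $\mathcal D_1,\dots,\mathcal D_q$ partition $\mathcal A$, then $\sum_rf(\mathcal D_r)\ge v/\Gamma$. Consequently, for $1\le j\le k$,

$$F(1)\ge\frac{F(k)}{\Gamma k},\qquad F(j)\ge\frac{jF(k)}{2\Gamma k}. \tag{8}$$

*Proof.* For $f_x$, the first claim follows from (6). For $f_z$, let $Y_r$ attain the minimum in (5) for $\mathcal D_r$. Then

$$v=\sum_r\big(\langle K_rH_r,Y_r\rangle+\langle K_r,(T-Y_r)H_r^\top\rangle\big).$$

Both $\sum_r\|K_rH_r\|^2$ and $\sum_r\|K_r\|^2$ are at most $\kappa\mu(\mathcal A)$: the first because $KK^\top\preceq I$, the second by (6) and (7). The Cauchy–Schwarz inequality and (6) now give

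$$v^2\le2\kappa\mu(\mathcal A)\sum_rf(\mathcal D_r)\le2\kappa\Big(\sum_rf(\mathcal D_r)\Big)^2 .$$

For (8), split an optimal set of size $k$ into $\lceil k/j\rceil$ parts of size at most $j$. ∎

The next lemma concerns deletions. Part (b) is the source of the exponent $3/8$.

**Lemma 2.** Let $\mathcal D_1,\dots,\mathcal D_q$ be disjoint subsets of $\mathcal A$, with $q\ge2$, and let $b=\max_rf(\mathcal A\setminus\mathcal D_r)$.

(a) For every $r$, $\;v\le8b(1+\|K_rH_r\|^2/v)\le8b(1+\kappa\theta(\mathcal D_r))$.

(b) For $f_z$, $\;v^2\le48b\,(v+\kappa\mu(\mathcal A)/q^2)$.

(c) For both objectives, $\;v\le48b(1+\Gamma/q)$.

*Proof.* Fix $r\ne r'$ and put $\mathcal E=\mathcal A\setminus\mathcal D_r$. Let $Y$ and $Y'$ attain the minimum in (5) for $\mathcal E$ and $\mathcal A\setminus\mathcal D_{r'}$. For any orthogonal projection $\Pi$,

$$\begin{aligned}\operatorname{tr}(\Pi\Sigma)={}&\langle\Pi KH,Y\rangle+\langle\Pi K_{\mathcal E},(T-Y)H_{\mathcal E}^\top\rangle\\&+\langle\Pi K_r,(T-Y')H_r^\top\rangle+\langle\Pi K_rH_r,Y'-Y\rangle .\end{aligned}$$

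By (5), (7) and Cauchy–Schwarz, the first two terms sum to at most $\sqrt{vb}$. The third is at most $\sqrt{vb}$, since $\mathcal D_r\subseteq\mathcal A\setminus\mathcal D_{r'}$. Also $\|Y'-Y\|\le2\sqrt b$. Thus

$$\operatorname{tr}(\Pi\Sigma)\le2\sqrt b\,\big(\sqrt v+\|\Pi K_rH_r\|\big). \tag{9}$$

Taking $\Pi=I$ and using (4) proves (a).

For (b), let $\Pi_r$ project onto the eigenspaces of $K_rK_r^\top$ with eigenvalues at most $2/q$. Then $I-\Pi_r\preceq(q/2)K_rK_r^\top$. Since $KK^\top\preceq I$, we get $q^{-1}\sum_r\Pi_r\succeq I/2$. Moreover, $\|\Pi_rK_rH_r\|^2\le2\kappa\mu(\mathcal D_r)/q$. Averaging (9) over $r$ gives

$$v/2\le2\sqrt b\,\big(\sqrt v+\sqrt{2\kappa\mu(\mathcal A)}/q\big).$$

Squaring and applying Cauchy–Schwarz proves (b).

For $f_x$, part (c) follows from (a) by choosing $r$ with $\theta(\mathcal D_r)\le1/q$. For $f_z$, some $r$ has $\mu(\mathcal D_r)\le\mu(\mathcal A)/2$, so $\mu(\mathcal A)\le2b$ by (6). Then (b) gives $(v/b)^2\le48(v/b)+48\Gamma^2/q^2$, which implies (c). ∎

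## IV. Performance analysis of nested placements

Our main result determines both quantities in Definition 1 up to constant factors.

**Theorem 1.** As $\kappa\to\infty$,

$$\rho_z(\kappa)=\Theta\!\left(\frac{(\ln\ln\kappa)^{1/4}}{\kappa^{3/8}}\right),\qquad\rho_x(\kappa)=\Theta\!\left(\frac{(\ln\kappa)^{1/5}}{\kappa^{4/5}}\right).$$

The upper bounds hold already for systems with nilpotent $A$, diagonal $X_0=W$, and $V=I$. For $f_x$ one can take $X_0=W=I$.

**Corollary 1.** Consider any deterministic placement rule whose selections for different budgets are nested. Whatever its running time, a guarantee that depends only on $\kappa$ is $O(\kappa^{-3/8}(\ln\ln\kappa)^{1/4})$ for $f_z$, and $O(\kappa^{-4/5}(\ln\kappa)^{1/5})$ for $f_x$.

We first construct the orderings and then the systems.

### A. Construction of an ordering

Add dummy sensors with $H_i=0$, so that every $k\ge1$ has an optimal set $\mathcal O_k$ of exactly $k$ elements. We work with finite lists of sensors, in which repetitions are allowed. The value of a list at budget $j$ is $f$ of its first $j$ entries, or of all its entries if it is shorter.

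Fix a target ratio $1/R$. A list is *valid up to $N$* if its value at each $j\le N$ is at least $F(j)/R$. A list valid up to $p$ yields an ordering of ratio at least $1/R$: remove repetitions and dummies, and append the unused sensors. Define the nondecreasing function

$$h(N)=\min\{j\ge1:F(j)\ge F(N)/R\}.$$

With $h=h(N)$, we will use two observations repeatedly.

- A list whose first entry has value at least $F(N)/R^2$ is valid at all budgets below $h$.
- Once a list contains some $\mathcal O_k$ with $k\ge h$, it is valid at all further budgets up to $N$.

Call $N$ *critical* if $N\le5h$, $\;2\le h\le96\Gamma/R$, and

$$F(h)>RF(1),\qquad F(h)>Rf(\mathcal O_h\setminus\{i\})\quad\text{for all }i\in\mathcal O_h. \tag{10}$$

**Lemma 3.** Let $200\le R\le\Gamma$ and $R^3\ge10^5\,\Gamma^2\log_2(2R)$. Suppose that every critical $N$ has a list of length at most $2h(N)$ that is valid up to $N$. Then some ordering has ratio at least $1/R$.

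*Proof.* We show by induction on $N$ that some list valid up to $N$ has length at most $3h$, and at most $2h$ if $N\le5h$. For $h=1$, take $\mathcal O_1$. Now let $h\ge2$.

*Case 1: $N>5h$.* The list for the budget $3h$ has length at most $2h$. Indeed, its length is either at most $2h(3h)\le2h$, or at most $3h(3h)<9h/5$, where $h(3h)$ denotes the function $h(\cdot)$ evaluated at $3h$. Append $\mathcal O_h$ to this list.

*Case 2: $N\le5h$ and $5\Gamma h>R^2$.* Put $m_0=\lceil10\Gamma h/R^2\rceil\le15\Gamma h/R^2\le h$. By (8),

$$F(m_0)\ge F(N)/R^2>F(h-1)/R.$$

By induction, some list $\Lambda$ of length at most $m=3m_0$ is therefore valid up to $h-1$.

Let $\bar F(j)=F(\min\{j,N\})$. Beyond $j=h$, this function grows by a factor of at most $R$ in total. So there is an integer $1\le i\le\log_2(2R)$ such that $d=im$ satisfies

$$\bar F(h+d)\le2\bar F(h+d-m).$$

The assumptions on $R$ give $d/h\le45R/(10^5\Gamma)\le1/2$. Apply Lemma 2(c) to $\mathcal A=\mathcal O_{h+d-m}$ with $\lfloor h/d\rfloor$ disjoint subsets of size $d$. One of them, $\mathcal D$, satisfies

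$$f(\mathcal A)\le48(1+2\Gamma d/h)\,f(\mathcal A\setminus\mathcal D)\le(R/2)\,f(\mathcal A\setminus\mathcal D).$$

List $\Lambda$, then $\mathcal A\setminus\mathcal D$, then $\mathcal D$. This list contains $\mathcal A\setminus\mathcal D$ at budget $h$, and contains $\mathcal A$ at budget $h+d\le2h$. For $h\le j\le\min\{N,h+d\}$ we have $F(j)\le2f(\mathcal A)$. Hence the list is valid up to $N$.

*Case 3: $N\le5h$ and $5\Gamma h\le R^2$.* Now (8) gives $F(1)\ge F(N)/R^2$. List $\mathcal O_1$ and then $\mathcal O_h$, ending with the sensor whose deletion from $\mathcal O_h$ costs least. This list can fail only at budget $h$. If it does, then (10) holds. Lemma 2(c), applied to the singletons of $\mathcal O_h$, then gives $R<48(1+\Gamma/h)$. So $N$ is critical, and the hypothesis supplies the list. ∎

*Proof of the lower bounds in Theorem 1.* Let $\kappa$ be large, and choose

$$\begin{aligned}G&=\lfloor\tfrac12\log_2\ln\kappa\rfloor,&R&=6\kappa^{3/8}G^{-1/4}&&\text{for }f_z,\\ G&=\ln\kappa,&R&=20\kappa^{4/5}G^{-1/5}&&\text{for }f_x.\end{aligned}$$

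The numerical assumptions of Lemma 3 hold, and $R^3/\Gamma^2\ge\kappa^{1/8-o(1)}$. Suppose that for some critical $N$, no list of length at most $2h$ is valid up to $N$. We derive a contradiction in three steps.

Inequality (6) and the bounds of Section III that we use are unchanged when $f$ and $\mu$ are multiplied by a common constant. So normalize $F(N)=1$. Put $u=F(1)$, $v=F(h)$ and $a=\mu(\mathcal O_h)/h$. By (8) and criticality,

$$u\ge\frac1{5\Gamma h}\ge R^{-2},\qquad v>Ru\ge\frac R{5\Gamma h}. \tag{11}$$

*Step 1: consequences for both objectives.* By Lemma 1, some sensor of $\mathcal O_h$ has value at least $v/(\Gamma h)$. Listing $\mathcal O_h$ with this sensor first must fail, so $v/(\Gamma h)<R^{-2}$. With (11), this gives

$$h^2>R^3/(5\Gamma^2). \tag{12}$$

Next, list $\mathcal O_h$ in decreasing order of $\mu$. By (6), its value at $j\le h$ is at least $ja$. It must fail at some $j<h$, which we now fix. Thus

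$$Rja<F(j)<1/R. \tag{13}$$

The list $\mathcal O_1,\mathcal O_j,\mathcal O_h$ can fail only at a budget $k_0\le N$ with $h\le k_0\le h+j$. At that budget it contains $\mathcal O_j$. Hence there is such a $k_0$ with

$$F(k_0)>RF(j)>R^2a. \tag{14}$$

Finally, suppose that $h<k\le k_0$ and $F(k)\ge\kappa^{-1/100}$. Since $k\le2h\le192\Gamma/R$, Lemma 1 gives a sensor $e_k\in\mathcal O_k$ of value at least $\kappa^{-1/100}R/(192\Gamma^2)\ge R^{-2}$. For such $k$ we conclude:

$(*)$ Every ordering of $\mathcal O_k$ that starts with $e_k$ fails at some budget in $[h,k-1]$.

*Step 2: the objective $f_z$.* Apply Lemma 2(b) to the singletons of $\mathcal O_h$. By (10), $Rv<48(v+\kappa a/h)$. Together with (11) and $R^4=1296\kappa^{3/2}/G$, this gives

$$a>\frac{Rhv}{96\kappa}>\frac{R^2hu}{96\kappa}\ge\frac{R^2}{480\kappa\Gamma}>\frac1{GR^2}. \tag{15}$$

So (13) and (14) give $j<G$ and $F(k_0)>1/G$. Also $a<R^{-2}$ by (13). From (15) and (12) we then obtain

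$$v<\frac{96\kappa}{R^3}=\kappa^{-1/8+o(1)},\qquad hu\le\frac G{\sqrt\kappa},\qquad h^2\ge\frac{100\sqrt\kappa}{GR}. \tag{16}$$

Take $k$ as in $(*)$. The set $\mathcal O_k\setminus\{e_k\}$ contains $q=\lfloor h/G\rfloor\ge2$ disjoint subsets of size $k-h$. Since $\mu(\mathcal O_k)\le ku\le2hu$, (16) gives $\kappa\mu(\mathcal O_k)/q^2\le0.08\,G^4R$. By Lemma 2(b) and $F(k)\le1$, one of these subsets, $\mathcal D$, satisfies

$$f(\mathcal O_k\setminus\mathcal D)\ge\frac{F(k)^2}{48(1+0.08\,G^4R)}\ge\frac{F(k)^2}{G^5R}.$$

Put $e_k$ first and $\mathcal D$ last. Then $(*)$ implies

$$F(k-1)/G^5>\big(F(k)/G^5\big)^2 .$$

Start from $F(k_0)/G^5>G^{-6}$ and apply this inequality downward. There are fewer than $G$ steps, so at every stage

$$F(k)\ge G^{-6\cdot2^G}\ge\exp\big(-6\sqrt{\ln\kappa}\,\ln G\big)\ge\kappa^{-1/100}.$$

Thus $(*)$ remains applicable until we reach $k=h$. We obtain $v\ge\kappa^{-1/100}$, contradicting (16).

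*Step 3: the objective $f_x$.* Put $\eta=\kappa/(Rh)\ge1/96$. By (6) and (11),

$$a\ge\frac v{\kappa h}>\frac R{5\kappa^2h^2}=\frac{640000\,\eta^2}{GR^2}.$$

Then (13) gives $j<G$ and $16\eta j\le G/200$, and (14) gives $F(k_0)>1/G$. Moreover,

$$v\le\kappa ha<96\kappa^2/R^3=\kappa^{-2/5+o(1)}.$$

Choose an integer $k\in[h,k_0]$ maximizing $F(k)\exp(-16\eta k)$. Then $F(k)\ge\kappa^{-1/200}/G\ge\kappa^{-1/100}>v$. So $k>h$, statement $(*)$ applies, and

$$F(k-d)\le\exp(-16\eta d)F(k)\le\frac{F(k)}{1+16\eta d}\qquad(1\le d\le k-h). \tag{17}$$

Take $\mathcal A=\mathcal O_k$. At least $k/2-1$ of its sensors other than $e_k$ have $\theta(\{i\})\le2/k$. By (12) and $j<G$, these suffice to form $j+1$ disjoint sequences of length $k-h$.

Call a sequence *bad at $d$* if deleting its first $d$ terms from $\mathcal O_k$ leaves a value below $F(k)/(8+16\kappa d/h)$. By Lemma 2(a) with $q=2$, at most one sequence is bad at any given $d$. There are at most $j$ values of $d$, so some sequence is never bad.

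Put $e_k$ first and this sequence last, in reverse order. For $1\le d\le k-h$, the value at budget $k-d$ is at least

$$\frac{F(k)}{8+16R\eta d}\ge\frac{F(k)}{R(1+16\eta d)}\ge\frac{F(k-d)}R,$$

by (17). This contradicts $(*)$.

For both objectives, Lemma 3 now gives an ordering of ratio at least $1/R$. ∎

### B. Systems without a better ordering

The examples are weighted sums of static problems. A *static model* consists of a vector $\xi\sim\mathcal N(0,P)$ with diagonal $P$, and measurements $c_i^\top\xi$, $i\in\mathcal I$, corrupted by independent standard Gaussian noises. We allow $c_i=0$. The model is *admissible* if

$$(3/\kappa)I\preceq P\preceq I,\qquad\sum_ic_ic_i^\top\preceq(\kappa/3)I. \tag{18}$$

When we study $f_z$, the *gain* of a sensor set is the reduction in the total variance of $\xi$. When we study $f_x$, it is the reduction in the variance of the first coordinate of $\xi$.

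The next lemma places different static models in different frequency bands of one system. It uses the standard comparison of Toeplitz and circulant matrices [12].

**Lemma 4.** Every finite positive combination of gains of admissible models is a limit of positive multiples of $f_z$, respectively $f_x$, for systems (1) satisfying (3). These systems have nilpotent $A$, diagonal $X_0=W$, and $V=I$. If all models have $P=I$, then $X_0=W=I$.

*Proof.* Index the models by $\nu$, and normalize their weights to sum to one. Divide $[0,\pi]$ into intervals with lengths proportional to the weights, and extend the indicator functions of these intervals evenly.

The Fejér means of order $D$ of the indicators are nonnegative cosine polynomials. They sum to one, and they converge almost everywhere to the indicators. Delaying them by $D$ steps gives real causal filters $(g_{\nu,0},\dots,g_{\nu,2D})$ whose frequency responses satisfy $\sum_\nu|\hat g_\nu(\omega)|^2\le1$.

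For each $\nu$, introduce state blocks $x^{\nu,0},\dots,x^{\nu,2D}$. The block $x^{\nu,0}_t=\xi^\nu_t$ is white noise with covariance $P_\nu$. For $r\ge1$, let $x^{\nu,r}_{t+1}$ equal $\beta x^{\nu,r-1}_t$ plus noise with covariance $I$. Take $X_0=W$, and let sensor $i$ measure

$$\sum_{\nu,r}g_{\nu,r}\,\beta^{-r}c_{\nu,i}^\top x^{\nu,r}_t$$

in unit noise. The matrix $A$ is nilpotent, and $I\preceq L\preceq(\kappa/3)I$.

Fix $D$ and $\ell$, and let $\beta\to\infty$. The matrix mapping $z$ to the noiseless outputs converges to that of the convolution $\sum_{\nu,r}g_{\nu,r}c_{\nu,i}^\top\xi^\nu_{t-r}$, where $\xi^\nu_t=0$ for $t<0$. By Parseval's identity and (18), the squared operator norm of this limit is at most $\kappa/3$. So (3) holds for large $\beta$.

Reading $t-r$ modulo $\ell$ alters at most $2Dp$ scalar measurements. All error covariances are at most $I$, so one scalar measurement reduces the total variance by at most one. The alteration therefore changes the gain by at most $2Dp$.

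The discrete Fourier transform makes the cyclic model block diagonal. Let $C_\nu$ have rows $c_{\nu,i}^\top$, $i\in\mathcal S$. The contribution of frequency $\omega$ is

$$\operatorname{tr}\Big[\Big(\sum_\nu|\hat g_\nu(\omega)|^2C_\nu P_\nu Q_\nu P_\nu C_\nu^\top\Big)\Big(I+\sum_\nu|\hat g_\nu(\omega)|^2C_\nu P_\nu C_\nu^\top\Big)^{-1}\Big],$$

with $Q_\nu=I$. This is a bounded continuous function of the vector $(|\hat g_\nu(\omega)|^2)_\nu$. At the $\nu$th unit vector it equals the gain of model $\nu$. Letting $\beta$, then $\ell$, then $D$ tend to infinity shows that $f_z/\ell$ tends to the required combination.

For $f_x$, add one unobserved scalar state for each $\nu$. Its value at time $t+1$ is $\beta'[\xi^\nu_t]_1$ plus unit noise, and its initial variance is one. This preserves nilpotency and the bounds on $L$ and $U_{\mathcal I}$. As $\beta'\to\infty$, the function $f_x/\beta'^2$ tends to the reduction in the total variance of the variables $[\xi^\nu_t]_1$ with $t\le\ell-2$. The omitted last time contributes an amount bounded independently of $\ell$. The preceding argument now applies with $Q_\nu=\operatorname{diag}(1,0,\dots,0)$. ∎

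We next build a group of sensors that is of little use until it is complete. One sensor sees the variable of interest through interference, and the others measure the interference. The latter act as suppressor variables in the sense of [13].

**Lemma 5.** Let $r\ge4$ and $\kappa\ge15$. On a group of $r$ sensors, there is an average of gains of admissible models that depends only on the number $j$ of selected sensors. This average $\varphi(j)$ satisfies $1/5\le\varphi(r)\le4$, and it can be chosen as follows.

(a) For $f_z$ and any $\lambda\in[r,\kappa/15]$,

$$\varphi(r-1)\le\frac{r^2}\lambda+\frac{45\lambda}\kappa,\qquad\varphi(j)\le\frac jr\Big(\frac3\lambda+\frac{90\lambda}\kappa\Big)\quad\text{if }j^2\le r.$$

(b) For $f_x$, with $P=I$ in all models,

$$\varphi(r-1)\le\frac{15r}\kappa,\qquad\varphi(j)\le\frac{45j}{r\kappa}\quad\text{if }j^2\le r.$$

*Proof.* Put $E=\lambda/r$ in (a), and $E=\lambda=\kappa/15$ in (b). Set $(B_i,E_i)=(\lambda,\lambda)$ for $i=2,3$, and $(B_i,E_i)=(E/r,E)$ for $4\le i\le r$. With independent standard Gaussian variables $\zeta_1,\dots,\zeta_r$, let the sensors measure

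$$\zeta_1+\sum_{i\ge2}\sqrt{B_i}\,\zeta_i\quad\text{(sensor 1)},\qquad\sqrt{E_i}\,\zeta_i\quad\text{(sensor }i\ge2),$$

in unit noise.

Since $1+\sum_{i\ge2}B_i/E_i\le4$, Cauchy–Schwarz bounds the information matrix of these measurements by $5\operatorname{diag}(1,E_2,\dots,E_r)$. Define $\xi=P^{1/2}\zeta$, with $P=\operatorname{diag}(1,15E_2/\kappa,\dots,15E_r/\kappa)$ in (a) and $P=I$ in (b). Then (18) holds. Average over all relabelings of the sensors, so that $\varphi(j)$ is the expected gain of a uniformly random set $\mathcal S$ of size $j$.

The reduction in the variance of $\xi_1=\zeta_1$ is zero if $1\notin\mathcal S$. Otherwise it equals

$$\Big(2+\sum_{i\notin\mathcal S}B_i+\sum_{i\in\mathcal S\setminus\{1\}}\frac{B_i}{1+E_i}\Big)^{-1}.$$

This is at least $1/5$ for the complete group, and at most $r/E$ for a proper subset. It is at most $1/\lambda$ unless $\{1,2,3\}\subseteq\mathcal S$. In that remaining case it is at most $2/E\le2r/\lambda$, provided $j\le r/2$. For $j^2\le r$, its expectation is therefore at most

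$$\frac j{r\lambda}+\Big(\frac jr\Big)^3\frac{2r}\lambda\le\frac{3j}{r\lambda}.$$

This proves (b). In (a), the other coordinates also count. Their total variance is at most $45\lambda/\kappa\le3$. If $1\notin\mathcal S$, only the coordinates indexed by $\mathcal S$ are affected. Their expected contribution is thus at most $90j\lambda/(r\kappa)$, which proves (a). ∎

*Proof of the upper bounds in Theorem 1.* The ratio of the best ordering is invariant under scaling of $f$. It is also continuous in $f$ wherever $F(1)>0$. By Lemma 4, it suffices to construct a suitable combination of the functions in Lemma 5.

*Step 1: a family of incompatible groups.* Let $m\ge4$ and $k\ge m^2$. Take disjoint groups $\mathcal G_0,\dots,\mathcal G_m$, with $|\mathcal G_0|=m$ and $|\mathcal G_i|=k+i$ for $i\ge1$. Put

$$f(\mathcal S)=\sum_{i=0}^m\alpha_i\varphi_i(|\mathcal S\cap\mathcal G_i|),$$

where each $\varphi_i$ comes from Lemma 5, $\alpha_0=\delta$, and $\alpha_1\le\dots\le\alpha_m$. We will arrange that:

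1. $\alpha_m\ge1/2$, $\;\sum_{i\ge1}\alpha_i=O(1)$, and $\alpha_i\ge i\alpha_1$ for $i\ge1$.
2. $\alpha_i\varphi_i(k+i-1)=O(\delta\,\alpha_{\max\{i-1,1\}})$ for $i\ge1$.
3. $\alpha_i\varphi_i(j)=O(j\delta\alpha_1)$ for $i\ge0$ and $j<m$.
4. $\alpha_1\varphi_1(m)=O(\delta^2)$.

These conditions force every ordering to have ratio $O(\delta)$. Suppose first that its first $k+m$ sensors contain no complete $\mathcal G_i$ with $i\ge1$. By conditions 1 and 2, their value is $O(\delta)$, whereas $F(k+m)\ge1/10$.

Otherwise some $\mathcal G_i$ with $i\ge1$ is completed at budget $k+i+d\le k+m$. Here $d<m$ counts the sensors chosen from other groups before that point. Put $e=i+d-1$.

- If $e\ge1$, then $d\le e$ and $\max\{i-1,1\}\le e$. By conditions 1–3, the value at budget $k+e$ is $O(\delta\alpha_e+d\delta\alpha_1)=O(\delta\alpha_e)$. But $F(k+e)\ge f(\mathcal G_e)\ge\alpha_e/5$.
- If $e=0$, the first $m$ sensors lie in $\mathcal G_1$. By condition 4, their value is $O(\delta^2)$. But $F(m)\ge f(\mathcal G_0)\ge\delta/5$.

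*Step 2: parameters for $f_z$.* For large $\kappa$, take

$$m=\lceil\log_2\log_2\kappa\rceil,\qquad k=\lceil\kappa^{1/16}m^{1/8}\rceil,\qquad\delta=k^2/\sqrt\kappa .$$

Let $\alpha_1=k^{-3}$, and $\alpha_i=k^{-2^{3-i}}$ for $i\ge2$. Use Lemma 5(a) with $\lambda_0=\lambda_1=\sqrt\kappa$, and $\lambda_i=\sqrt\kappa\,\alpha_i/\alpha_{i-1}$ for $i\ge2$.

Since $\sqrt\kappa\le k^8\le\kappa$, we have $1/2\le\alpha_m\le2^{-1/4}$. Also $\alpha_2=k\alpha_1$, and $\alpha_{i-1}=\alpha_i^2$ for $i\ge3$. These facts give condition 1, together with

$$1\le\alpha_i/\alpha_{i-1}\le\min\{k,1/\alpha_i\}\qquad(i\ge2).$$

In particular, every $\lambda_i$ lies in the range allowed by Lemma 5. For $i\ge2$,

$$\alpha_i\varphi_i(k+i-1)\le4\delta\alpha_{i-1}+\frac{45\alpha_{i-1}}{\sqrt\kappa}\Big(\frac{\alpha_i}{\alpha_{i-1}}\Big)^2\le49\delta\alpha_{i-1}.$$

Likewise $\varphi_1(k)\le49\delta$. This gives condition 2.

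For $i\ge1$, we have $\alpha_i\lambda_i\le\sqrt\kappa\le\lambda_i$. Hence $\alpha_i\varphi_i(j)\le93j/(k\sqrt\kappa)=93j\delta\alpha_1$ for $j<m$. For $i=0$, we have $\varphi_0(m-1)\le(m^2+45)/\sqrt\kappa\le\alpha_1$. This gives condition 3. Finally,

$$\alpha_1\varphi_1(m)\le\frac{93m}{k^4\sqrt\kappa}\le93\delta^2,$$

because $k^8\ge m\sqrt\kappa$. Therefore $\rho_z(\kappa)=O(\delta)=O(\kappa^{-3/8}(\ln\ln\kappa)^{1/4})$.

*Step 3: parameters for $f_x$.* Use Lemma 5(b) with

$$k=\lceil(\kappa\ln\kappa)^{1/5}\rceil,\quad m=\lceil2\log_2k\rceil,\quad\delta=k/\kappa,\quad\alpha_i=2^{i-1}/k^2\ \ (i\ge1).$$

Condition 1 holds because $1/2\le\alpha_m<1$ and the weights double. Condition 2 follows from $\varphi_i(k+i-1)\le30\delta$. Condition 3 follows from $\varphi_i(j)\le45j/(k\kappa)=45j\delta\alpha_1$ for $i\ge1$, and from $\varphi_0(m-1)\le15m/\kappa\le\alpha_1$. Finally, $\alpha_1\varphi_1(m)\le45m/(k^3\kappa)=O(\delta^2)$, because $m\kappa=O(k^5)$. Therefore $\rho_x(\kappa)=O(\kappa^{-4/5}(\ln\kappa)^{1/5})$. ∎

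The examples have only $O(km)$ sensors. We have made no attempt to limit their state dimension, their horizon or the norm of $A$.

## V. Comparison with the existing guarantees

The closest result is that of Kohara et al., which refines the guarantee of Chamon et al. [4].

**Proposition 1** ([8, Corollary 1]). Under (3) with $\kappa>1$, the greedy ordering for $f_z$ has ratio at least

$$\frac{1-\exp\big(-(1-\kappa^{-2})/\kappa\big)}{1-\kappa^{-2}}=\frac{1+o(1)}\kappa .$$

By Theorem 1, a better choice of ordering can improve this guarantee by a factor of order $\kappa^{5/8}(\ln\ln\kappa)^{1/4}$, and by no more. Proposition 1 keeps the advantage of applying to an efficient algorithm.

General methods for incremental maximization concatenate optimal sets of geometrically growing sizes [9], [10]. Case 1 of Lemma 3 uses this idea. Combined with Lemma 1, it gives ratios of order $1/\Gamma$, that is, $\kappa^{-1/2}$ for $f_z$ and $\kappa^{-1}$ for $f_x$. Our further improvement comes from controlling deletions. Thiery and Ward [7] controlled deletions through an upper submodularity ratio, in order to handle matroid constraints. Lemma 2(b) adds a tradeoff between the loss under deletion and the values of single sensors.

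The obstruction caused by two incompatible sets that pay off only when complete appears in the flow example of [9]. Condition (3) limits how extreme such sets can be. Our examples reach the optimal order by using a growing number of them.

Other lower bounds concern the cost rather than its reduction. These include NP-hardness of approximation for steady-state filtering [14] and a recent analysis of the greedy risk in Bayesian regression [15]. They do not address the existence of a good ordering.

The next proposition shows that the worst case for $f_z$ requires dynamics.

**Proposition 2.** For all sufficiently large $\kappa$, every system with horizon $\ell$ that satisfies (3) has an ordering whose ratio for $f_z$ is at least $\frac1{100}(\kappa(\ell+\ln\kappa))^{-1/3}$.

*Proof.* Let $R=100(\kappa(\ell+\ln\kappa))^{1/3}$. If $R>\Gamma$, Theorem 1 suffices. Otherwise the numerical assumptions of Lemma 3 hold.

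Let $N$ be critical, and keep the normalization $\lambda_{\min}(L)=1$. Since $P\preceq I$ and $\operatorname{rank}M_{\mathcal S}\le\ell|\mathcal S|$, we have $F(N)\le5h\ell$. Take $\mathcal A=\mathcal O_h$ and a sensor $i$ with $\theta(\{i\})\le1/h$. By (10), Lemma 2(a) and $\|H_i\|^2=\kappa\mu(\{i\})$,

$$R<8\big(1+\kappa\mu(\{i\})/h\big).$$

Hence $f(\{i\})\ge\mu(\{i\})>Rh/(16\kappa)\ge F(N)/R^2$. Listing $\mathcal O_h$ with $i$ first is therefore valid up to $N$, and Lemma 3 applies. ∎

Thus systems attaining the order of $\rho_z(\kappa)$ must have $\ell\ge\kappa^{1/8-o(1)}$. In particular, static Bayesian A-optimal design with scalar measurements, which is the case $\ell=1$, cannot attain it.

Finally, the simulations in [8] use $X_0=W=\sigma^2I$. After normalization $P=I$, so for $\mathcal S\subseteq\mathcal A$,

$$f_z(\mathcal S)\ge\sum_{i\in\mathcal S}\operatorname{tr}\big[M_{\{i\}}(I+M_{\mathcal A})^{-1}\big],$$

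with equality at $\mathcal S=\mathcal A$. It follows that $f_z$ is subadditive. It is also accountable, meaning that each nonempty $\mathcal A$ has a sensor whose deletion costs at most $f_z(\mathcal A)/|\mathcal A|$. By [9], every nondecreasing function with these properties has an ordering of ratio at least $2/(3+\sqrt5)$.

Under this isotropic prior, $f_z$ therefore admits a constant ratio at every noise level. By Theorem 1, the same prior already gives the worst-case order for $f_x$ when $C$ is unrestricted. The distinction between the two costs in (2) thus changes the answer.

## VI. Conclusion

We have determined the order of the best guarantee that nested sensor placements can offer in terms of the condition number of [8]. For large $\kappa$, it is $\kappa^{-3/8}(\ln\ln\kappa)^{1/4}$ for the MSE of the initial state and disturbances, and $\kappa^{-4/5}(\ln\kappa)^{1/5}$ for the MSE of the state trajectory. These limits apply to every deterministic nested rule, regardless of its computational cost. We have not determined the leading constants or the optimal dependence on the horizon.
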